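# A Short Proof of Asymptotic Optimality in ε-Best-Answer Identification for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When several answers to a pure-exploration problem are correct, an optimal algorithm must spend its samples on the one that is cheapest to certify, the *furthest answer*. Jourdan and Degenne (2022) built the algorithm LεBAI on this principle. Their main theorem states that it is asymptotically optimal for transductive linear bandits. We give a short proof of that theorem which never counts the rounds spent on other answers. Its central step shows that each answer, furthest or not, can earn only a limited gain before the algorithm stops. This one inequality yields both the optimal constant almost surely and an integrable upper bound, and Fatou's lemma concludes. The only external bandit result needed is the deviation inequality that defines the stopping threshold.

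## 1. Introduction

In fixed-confidence pure exploration, an agent samples noisy arms until it can answer a question about their means with error probability at most $\delta$. For best-arm identification, the optimal expected number of samples is asymptotic to a known multiple of $\ln(1/\delta)$ (Garivier & Kaufmann, 2016). In ε-best-answer identification (ε-BAI), any nearly optimal answer is accepted. The constant is then determined by the correct answer that lies furthest from being incorrect (Degenne & Koolen, 2019).

LεBAI (Jourdan & Degenne, 2022) estimates this furthest answer at every round and lets a no-regret learner decide how to sample in order to certify it. The estimate can settle on a correct answer that is not the furthest one, and the samples used to certify that answer need not reveal the mistake. The original analysis addresses this by bounding, with high probability, the number of rounds spent on such answers. We show that no such bound is needed.

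**Contributions.** **(1)** We prove the main theorem of Jourdan & Degenne (2022, Theorem 4.1) for both notions of ε-optimality, any bounded parameter set and any learner with sub-linear regret. The sample complexity bound takes three short lemmas, where the original appendix uses twenty-four. **(2)** The argument avoids a step of the original proof that is invalid as written (Section 5). **(3)** It also shows that the algorithm may recommend the furthest answer of its current estimate, a question those authors left open.

### 1.1. Problem Statement

**Transductive Linear Bandits.** Let $\mathcal K\subset\mathbb R^d$ be a spanning set of $K$ arms and $\mathcal Z\subset\mathbb R^d$ a set of $Z$ answers. The unknown parameter $\mu$ lies in a known set $\mathcal M$ contained in the centered Euclidean ball of radius $M>0$. Pulling $a_t\in\mathcal K$ at round $t$ reveals $\langle\mu,a_t\rangle$ plus an independent standard Gaussian noise.

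For $w\in\mathbb R_+^K$ and $x\in\mathbb R^d$, write
$$V_w=\sum_a w^a aa^\top,\qquad \|x\|_w^2=\sum_a w^a\langle a,x\rangle^2,\qquad \|x\|_{\mathcal K}=\max_a|\langle a,x\rangle| .$$
If $w$ is in the probability simplex $\triangle_K$, then $\|x\|_w\le\|x\|_{\mathcal K}$. The closure $\overline{\mathcal M}$ has $\|\cdot\|_{\mathcal K}$-diameter at most $B=2M\max_a\|a\|_2$.

**(ε, δ)-PAC Identification.** Fix $\varepsilon\ge0$. The set $\mathcal Z_\varepsilon(\theta)$ of ε-optimal answers for $\theta$ consists of the $z\in\mathcal Z$ such that
$$\langle\theta,z\rangle\ge\max_{x\in\mathcal Z}\langle\theta,x\rangle-\varepsilon\quad\text{(additive case)},\qquad \langle\theta,z\rangle\ge(1-\varepsilon)\max_{x\in\mathcal Z}\langle\theta,x\rangle\quad\text{(multiplicative case)}.$$
The second notion is used when the maximum is positive. Our proof is the same for both. A strategy stops after $\tau_\delta$ pulls and returns $\hat z$. It is *$(\varepsilon,\delta)$-PAC* if $\mathbb P_\mu[\tau_\delta<\infty,\ \hat z\notin\mathcal Z_\varepsilon(\mu)]\le\delta$ for all $\mu\in\mathcal M$.

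## 2. Comparing Answers

### 2.1. Characteristic Time

The *alternative* $\neg_\varepsilon z$ is the closure of $\{\lambda\in\mathcal M: z\notin\mathcal Z_\varepsilon(\lambda)\}$. Define
$$D(\theta,z,w)=\inf_{\lambda\in\neg_\varepsilon z}\|\theta-\lambda\|_w,\qquad D(\theta,z)=\max_{w\in\triangle_K}D(\theta,z,w),\qquad D_\mu=\max_{z\in\mathcal Z}D(\mu,z).$$
The maximum over $w$ exists because an infimum of continuous functions is upper semicontinuous. The *characteristic time* is $T_\varepsilon(\mu)=2/D_\mu^2$. Every $(\varepsilon,\delta)$-PAC strategy satisfies $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\ln(1/\delta)\ge T_\varepsilon(\mu)$ (Degenne & Koolen, 2019). This lower bound explains the word "optimal" and is not used below.

### 2.2. Furthest Answer

The *furthest answers* for $\theta$ are $z_F(\theta)=\arg\max_{z\in\mathcal Z}D(\theta,z)$. Failing to be ε-optimal is an open condition on the parameter. Hence, for $\theta\in\overline{\mathcal M}$, every $z\notin\mathcal Z_\varepsilon(\theta)$ has $D(\theta,z,\cdot)=0$. For such $\theta$, maximizing over $\mathcal Z$ or over $\mathcal Z_\varepsilon(\theta)$ is the same up to ties at zero.

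**Local Stability.** Suppose that $0<D_\mu<\infty$ and that $z_F(\mu)$ has a single element $z_F$. By the triangle inequality, $D(\cdot,z,w)$ is 1-Lipschitz for $\|\cdot\|_{\mathcal K}$ when $w\in\triangle_K$, and therefore so is $D(\cdot,z)$. Since $\mathcal Z$ is finite, there is $r\in(0,D_\mu/2]$ such that
$$\|\theta-\mu\|_{\mathcal K}\le r\quad\Longrightarrow\quad z_F(\theta)=\{z_F\}. \tag{1}$$

## 3. Stopping-Recommendation Pairs

**Estimator.** Each arm is first pulled once. For $t\ge K$, let $N_t^a$ and $m_t^a$ be the number of pulls and the empirical mean of arm $a$ after $t$ rounds. Fix a closed convex set $\Theta\supseteq\mathcal M$ and let
$$\mu_t=\arg\min_{\theta\in\Theta}\sum_a N_t^a\big(m_t^a-\langle a,\theta\rangle\big)^2 .$$
Taking $\Theta=\mathbb R^d$ gives ordinary least squares. Taking the ball of radius $M$, or $\overline{\mathcal M}$ when it is convex, gives a projected estimator.

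**Stopping Rule.** Given a candidate $z_t$ at round $t>K$, the agent stops and returns it if
$$D(\mu_{t-1},z_t,N_{t-1})^2>2\beta(t-1,\delta),\qquad \beta(t,\delta)=2K\ln\Big(4+\ln\frac tK\Big)+K\,\mathcal C_G\Big(\frac{\ln(1/\delta)}K\Big). \tag{2}$$
The function $\mathcal C_G$ is that of Kaufmann & Koolen (2021):
$$\mathcal C_G(x)=\min_{1/2<y<1}\frac{g_G(y)+x}{y},\qquad g_G(y)=2y-2y\ln(4y)+\ln\zeta(2y)-\tfrac12\ln(1-y),$$
where $\zeta$ is the Riemann zeta function. In particular, for every $y\in(1/2,1)$,
$$\beta(t,\delta)\le y^{-1}\ln(1/\delta)+2K\ln(4+\ln t)+Kg_G(y)/y. \tag{3}$$

**Lemma 3.1.** *For any sampling rule, any $\mu\in\mathcal M$ and any $\delta\in(0,1)$,*
$$\mathbb P_\mu\big[\exists t\ge K:\ \|\mu_t-\mu\|_{N_t}^2>2\beta(t,\delta)\big]\le\delta. \tag{4}$$
*Consequently, the rule (2) is $(\varepsilon,\delta)$-PAC for any choice of candidates.*

## 4. LεBAI Algorithm

**Structure.** The algorithm uses an online learner on $\triangle_K$ and the bonuses
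$$c_t^a=\min\big\{f(t)\,a^\top V_{N_t}^{-1}a,\ B^2\big\}.$$
We allow any positive function $f$ with $f(t)\asymp\ln t$, which includes the choice of Jourdan & Degenne (2022, Appendix E.1).

> **Algorithm 1: LεBAI.** Pull each arm once and set $W_K=\mathbf 1$. For $t=K+1,K+2,\dots$:
>
> 1. Take $z_t\in\arg\max_z D(\mu_{t-1},z,N_{t-1})$. If (2) holds, return $z_t$.
> 2. Take $\tilde z_t\in z_F(\mu_{t-1})$ and get $v_t\in\triangle_K$ from the learner.
> 3. Set $w_t=\frac1{tK}\mathbf 1+(1-\frac1t)v_t$ and $W_t=W_{t-1}+w_t$.
> 4. Take $\lambda_t\in\arg\min_{\lambda\in\neg_\varepsilon\tilde z_t}\|\mu_{t-1}-\lambda\|_{w_t}$.
> 5. Set $U_t^a=\big(|\langle a,\mu_{t-1}-\lambda_t\rangle|+\sqrt{c_{t-1}^a}\big)^2$ and give the learner the gain $g_t(w)=(1-\frac1t)\langle w,U_t\rangle$.
> 6. Pull $a_t\in\arg\min_a\,(N_{t-1}^a-W_t^a)$.

Jourdan and Degenne analyze this algorithm under the standing assumption that the estimates lie in $\mathcal M$, to be enforced by a projection. On such estimates, Algorithm 1 is theirs. Our conventions, a convex $\Theta$ and maxima over all answers, specify what happens otherwise and work for every bounded $\mathcal M$. Appendix D treats the two other natural conventions.

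**Regret.** Let $R_t=\max_{w\in\triangle_K}\sum_{s=K+1}^t\big(g_s(w)-g_s(v_s)\big)$. The learner has *sub-linear regret* if, for every $G>0$, there is a deterministic $\rho_G(t)=o(t)$ such that $R_t\le\rho_G(t)$ whenever the gains up to time $t$ lie in $[0,G]$. This is all we require when $\Theta$ is bounded, as in the original analysis. For unbounded $\Theta$ the gains are unbounded, and we require $\rho_{G\ln t}(t)=o(t)$ for every $G$. AdaHedge qualifies in both cases, with $\rho_G(t)=O(G\sqrt t)$ (de Rooij et al., 2014).

### 4.1. Upper Bound

**Theorem 4.1** (Jourdan & Degenne, 2022). *With a learner of sub-linear regret, LεBAI is $(\varepsilon,\delta)$-PAC. For every $\mu\in\mathcal M$ with $|z_F(\mu)|=1$, it satisfies*
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}\le T_\varepsilon(\mu).$$

**Proof Idea.** Credit the gain $\langle w_s,U_s\rangle$ of round $s$ to the answer $\tilde z_s$. Before stopping, no answer can collect much more than $2\ln(1/\delta)$ (Lemma C.1). We use this budget twice.

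Almost surely, all rounds from some point on are credited to $z_F$, at an average rate of at least $D_\mu^2$. This gives the constant $2/D_\mu^2$, with no control on how long the transient lasts. On the other hand, outside events of summable probability, the total gain grows at some fixed positive rate whichever answers are played. The $Z$ budgets are then exhausted within $O(\ln(1/\delta))$ rounds. This crude bound allows us to take expectations in the sharp one.

The budget uses only that $\tilde z_s$ fails the test at round $s$. We therefore also obtain the following, which answers for this sampling rule a question of Jourdan & Degenne (2022, Appendix E.2).

**Corollary 4.2.** *Theorem 4.1 remains true if step 1 tests and recommends $z_t=\tilde z_t\in z_F(\mu_{t-1})$.*

## 5. Related Work

**The Original Analysis.** The only earlier proof of Theorem 4.1 that we know of is Appendix E of Jourdan & Degenne (2022). It aims at the sharp constant on each concentration event. For this it needs a sub-linear bound on the number of rounds with $\tilde z_s\ne z_F$, followed by several comparisons between the alternatives of different answers.

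The proof of that bound (Lemma E.20 in the arXiv version of June 2022) uses $1/s\ge t^{-1/(1+b)}$ for $t^{1/(1+b)}\le s\le t$, where $b>0$. This inequality goes the wrong way. The valid one, $1/s\ge1/t$, gives only $O(t\ln^2t)$ rounds. Our proof uses no form of that lemma.

**Game-Based Algorithms.** The combination of tracking, best response, optimism and regret is due to Degenne et al. (2019) and was adapted to linear bandits by Degenne et al. (2020). From these works and from Jourdan & Degenne (2022) we take the concentration events, the splitting of rounds by answer, and the idea that a poor estimate forces a large optimistic gain. The tracking estimates of Lemma C.3 are standard (Garivier & Kaufmann, 2016; Degenne et al., 2019), and we reprove them. Maximizing over all answers also appears in Degenne et al. (2020) and Poiani et al. (2025). Looking at the last round in which an answer is played imitates the familiar last-pull argument for arms (e.g. Locatelli et al., 2016).

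**From Almost Sure Bounds to Expectations.** Passing from an almost sure limit to a limit in mean by uniform integrability is classical for first passage times (Gut, 2009). For Track-and-Stop, Garivier & Kaufmann (2016) prove the two bounds separately, using forced exploration of order $\sqrt t$. Cho & Kallus (2026) go from the first to the second in a different best-arm setting. What we add is the budget per answer, which supplies both the limit and the domination for LεBAI although its forced exploration is only logarithmic.

## 6. Conclusion

The optimality of LεBAI does not depend on how quickly it finds the furthest answer. It is enough that it does so eventually, and that rounds spent on other answers also bring it closer to stopping. The proof gives a finite-confidence bound with a non-optimal constant, see (8). It gives no rate of convergence to $T_\varepsilon(\mu)$, and Theorem 4.1 asserts none. Obtaining such a rate under logarithmic forced exploration is a natural next question.

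## A. Outline

- Appendix B proves Lemma 3.1.
- Appendix C proves Theorem 4.1 and Corollary 4.2.
- Appendix D discusses other conventions for estimates outside $\mathcal M$. The main proof does not use it.

## B. Proof of Lemma 3.1

We use Theorem 9 of Kaufmann & Koolen (2021). For unit-variance Gaussian arms and any sampling rule, it states that with probability at least $1-\delta$, for all $t\ge K$,
$$\frac12\sum_a N_t^a\big(m_t^a-\langle a,\mu\rangle\big)^2\le\sum_a2\ln(4+\ln N_t^a)+K\,\mathcal C_G\Big(\frac{\ln(1/\delta)}K\Big).$$
By Jensen's inequality, the right side is at most $\beta(t,\delta)$.

In the inner product on $\mathbb R^K$ weighted by $N_t$, the vector $(\langle a,\mu_t\rangle)_a$ is the projection of $m_t$ onto a closed convex set containing $(\langle a,\mu\rangle)_a$. Such projections do not increase distances, so the left side is at least $\frac12\|\mu_t-\mu\|_{N_t}^2$. This proves (4).

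If (2) returns $z_t\notin\mathcal Z_\varepsilon(\mu)$, then $\mu\in\neg_\varepsilon z_t$, and hence $\|\mu_{t-1}-\mu\|^2_{N_{t-1}}>2\beta(t-1,\delta)$. By (4), this has probability at most $\delta$. ∎

## C. Proof of Theorem 4.1

### C.1. Proof Scheme

Lemma 3.1 gives the PAC property. If $D_\mu=0$, then $T_\varepsilon(\mu)=\infty$ and there is nothing more to prove. If $D_\mu=\infty$, some alternative is empty and $\tau_\delta=K$. Assume from now on that $0<D_\mu<\infty$, so that all alternatives are non-empty and compact.

Steps 2–6 do not involve $\delta$. We run them forever and read every $\tau_\delta$ from the same trajectory. All constants below are deterministic and independent of $t$ and $\delta$.

**Concentration Events.** By (3), we can fix $\kappa$ such that $\kappa\ln t\ge2\beta(t,t^{-2})$ and $\kappa\ln t\ge\max_{K\le s\le t}f(s)$ for all $t>K$. Set
$$\mathcal E_t=\big\{\|\mu_s-\mu\|_{N_s}^2\le\kappa\ln t\ \text{ for all }K\le s\le t\big\},\qquad Y=\sum_{t>K}\mathbf 1\{\mathcal E_t\text{ fails}\}.$$
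Since $\beta$ increases in its first argument, (4) gives $\mathbb P_\mu[\mathcal E_t^c]\le t^{-2}$. Thus $\mathbb E_\mu[Y]\le1$, and almost surely $\mathcal E_t$ holds for all large $t$.

We have $a^\top V_{N_s}^{-1}a=\max_{x\ne0}\langle a,x\rangle^2/\|x\|_{N_s}^2\le1/N_s^a$. Hence on $\mathcal E_t$, for every arm $a$ and $K\le s\le t$,
$$\max\big\{\langle a,\mu_s-\mu\rangle^2,\ c_s^a\big\}\le(\kappa\ln t)\,a^\top V_{N_s}^{-1}a\le\frac{\kappa\ln t}{N_s^a}. \tag{5}$$

**Gain of an Answer.** The proof compares upper and lower bounds on
$$S_t(z)=\sum_{s=K+1}^t\mathbf 1\{\tilde z_s=z\}\,\langle w_s,U_s\rangle .$$
Three elementary facts about tracking are collected in Lemma C.3.

### C.2. Stopping Rule

**Lemma C.1** (Budget of an answer). *There is a constant $C$ such that, if $K<t\le\tau_\delta$ and $\mathcal E_t$ holds, then for every $z\in\mathcal Z$,*
$$\sqrt{S_t(z)}\le\sqrt{2\beta(t,\delta)}+C\ln t .$$

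*Proof.* Let $I=\{s: K<s\le t,\ \tilde z_s=z\}$. We may assume that $I$ is non-empty, and we set $\ell=\max I$. The algorithm did not stop at round $\ell$, and $D(\mu_{\ell-1},z,N_{\ell-1})\le D(\mu_{\ell-1},z_\ell,N_{\ell-1})$. So some $\lambda\in\neg_\varepsilon z$ satisfies $\|\mu_{\ell-1}-\lambda\|_{N_{\ell-1}}\le\sqrt{2\beta(t,\delta)}$. By Lemma C.3(i) and $\mathcal E_t$,
$$\|\mu-\lambda\|_{W_\ell}\le\|\mu-\lambda\|_{N_{\ell-1}}+KB\le\sqrt{2\beta(t,\delta)}+\sqrt{\kappa\ln t}+KB .$$

Put $e_s=\big(\kappa\ln t\sum_a w_s^a/N_{s-1}^a\big)^{1/2}$. For every $s\in I$, the same $\lambda$ is feasible in step 4. The triangle inequality and (5) therefore give
$$\sqrt{\langle w_s,U_s\rangle}\le\|\mu_{s-1}-\lambda_s\|_{w_s}+e_s\le\|\mu_{s-1}-\lambda\|_{w_s}+e_s\le\|\mu-\lambda\|_{w_s}+2e_s .$$
Take Euclidean norms over $s\in I$. Since $\sum_{s\in I}w_s\le W_\ell$ coordinatewise, Lemma C.3(ii) yields
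$$\sqrt{S_t(z)}\le\|\mu-\lambda\|_{W_\ell}+2\sqrt{\kappa K(K+1)}\,\ln t .$$
Combining this with the first display proves the lemma. ∎

### C.3. Sampling Rule

**Lemma C.2** (Growth of the gains).

*(a) There are constants $c>0$ and $t_0>K$ such that $\max_z S_t(z)\ge ct$ on $\mathcal E_t$, for all $t\ge t_0$.*

*(b) Almost surely, $\liminf_{t\to\infty}S_t(z_F)/t\ge D_\mu^2$.*

*Proof.* We have $\sqrt{U_s^a}\le\|\mu_{s-1}-\mu\|_{\mathcal K}+2B$. The gains up to time $t$ are thus $O(1)$ if $\Theta$ is bounded, and by (5) they are $O(\ln t)$ on $\mathcal E_t$ in any case. So $R_t\le\rho(t)$ on $\mathcal E_t$ for a deterministic $\rho(t)=o(t)$. Since $\langle w_s,U_s\rangle\ge g_s(v_s)$, on $\mathcal E_t$ we get
$$\sum_z S_t(z)\ge\sum_{s=K+1}^t\Big(1-\frac1s\Big)\langle w,U_s\rangle-\rho(t)\qquad\text{for all }w\in\triangle_K. \tag{6}$$

Let $w_F\in\triangle_K$ satisfy $D(\mu,z_F,w_F)=D_\mu$. If $\|\mu_{s-1}-\mu\|_{\mathcal K}\le r$, then $\tilde z_s=z_F$ by (1). In that case $\lambda_s\in\neg_\varepsilon z_F$, and
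$$\sqrt{\langle w_F,U_s\rangle}\ge\|\mu_{s-1}-\lambda_s\|_{w_F}\ge D_\mu-\|\mu_{s-1}-\mu\|_{\mathcal K}. \tag{7}$$

(a) Let $t\ge2K$, assume $\mathcal E_t$, and let $t/2<s\le t$. If $\|\mu_{s-1}-\mu\|_{\mathcal K}\le r$, then (7) gives $\max_aU_s^a\ge r^2$. Otherwise some arm has $\langle a,\mu_{s-1}-\mu\rangle^2>r^2$. By (5), this arm has $a^\top V_{N_{s-1}}^{-1}a>r^2/(\kappa\ln t)$, so
$$U_s^a\ge c_{s-1}^a\ge\min\Big\{\frac{r^2f(s-1)}{\kappa\ln t},\ B^2\Big\}.$$
Since $f\asymp\ln$, there is a constant $\gamma>0$ such that $\max_aU_s^a\ge\gamma$ in both cases, once $t$ exceeds a constant. Now (6) with uniform $w$ gives $\sum_zS_t(z)\ge\gamma t/(4K)-\rho(t)$. This proves (a) with $c=\gamma/(8KZ)$.

(b) Almost surely, $\mathcal E_t$ holds for all large $t$, and $\mu_t\to\mu$ by Lemma C.3(iii). Then $\tilde z_s=z_F$ for all large $s$, so $S_t(z)$ is eventually constant for each $z\ne z_F$. Moreover, (7) gives $\liminf_s\langle w_F,U_s\rangle\ge D_\mu^2$. Apply (6) with $w=w_F$ and divide by $t$. ∎

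### C.4. Summarized Proof

**Step 1. An integrable bound.** Suppose that $t_0\le t\le\tau_\delta$ and that $\mathcal E_t$ holds. Lemmas C.1 and C.2(a), with (3) at $y=2/3$, give
$$ct\le4\beta(t,\delta)+2C^2\ln^2t\le6\ln(1/\delta)+C'\ln^2t$$
for a constant $C'$. Enlarge $t_0$ so that $C'\ln^2t\le ct/2$ for $t\ge t_0$. Then $t\le(12/c)\ln(1/\delta)$. Counting the positive integers $t\le\tau_\delta$, we obtain
$$\tau_\delta\le t_0+\frac{12}{c}\ln(1/\delta)+Y\qquad\text{for all }\delta\in(0,1). \tag{8}$$

**Step 2. An almost sure bound.** Fix an outcome on which $Y<\infty$ and Lemma C.2(b) holds. The time $\tau_\delta$ is finite by (8), and it does not decrease as $\delta\downarrow0$. If it stays bounded, then $\tau_\delta/\ln(1/\delta)\to0$.

Otherwise $\tau_\delta\to\infty$. Then $\mathcal E_{\tau_\delta}$ holds for small $\delta$, and $\ln\tau_\delta=O(\ln\ln(1/\delta))$ by (8). Lemmas C.2(b) and C.1 at $t=\tau_\delta$ give
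$$\big(D_\mu-o(1)\big)\sqrt{\tau_\delta}\le\sqrt{2\beta(\tau_\delta,\delta)}+C\ln\tau_\delta\le\big(1+o(1)\big)\sqrt{2\ln(1/\delta)},$$
where the last step uses (3) with $y$ arbitrarily close to 1. In both cases, $\limsup_{\delta\to0}\tau_\delta/\ln(1/\delta)\le2/D_\mu^2=T_\varepsilon(\mu)$.

**Step 3. Expectations.** For $\delta\le1/e$, (8) bounds $\tau_\delta/\ln(1/\delta)$ by the integrable variable $t_0+12/c+Y$. The reverse Fatou lemma, applied along any sequence $\delta\to0$, turns Step 2 into
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\ln(1/\delta)}\le T_\varepsilon(\mu).$$
This proves Theorem 4.1. ∎

*Proof of Corollary 4.2.* Lemma 3.1 allows any candidates, and $\tau_\delta=K$ still holds when $D_\mu=\infty$. Elsewhere, the choice of $z_\ell$ entered only through the inequality $D(\mu_{\ell-1},\tilde z_\ell,N_{\ell-1})\le D(\mu_{\ell-1},z_\ell,N_{\ell-1})$ in Lemma C.1. It is an equality when $z_\ell=\tilde z_\ell$. ∎

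### C.5. Technical Arguments

**Lemma C.3** (Tracking).

*(i) For all $t>K$ and all arms $a$, $W_t^a\le N_{t-1}^a+K$.*

*(ii) For all $t>K$, $\sum_{s=K+1}^t\sum_a w_s^a/N_{s-1}^a\le K(K+1)\ln t$.*

*(iii) Almost surely, $\mu_t\to\mu$.*

*Proof.* (i) The $K$ numbers $N_{t-1}^a-W_t^a$ sum to $-1$, so the one selected in step 6 is negative. By induction from $N_K=W_K$, it follows that $N_t^a-W_t^a\le1$ for all $a$ and $t\ge K$. The numbers $N_{t-1}^a-W_t^a$ are therefore at most 1. As they sum to $-1$, each is at least $-K$.

(ii) By (i) and $N_{s-1}^a\ge1$,
$$\frac{w_s^a}{N_{s-1}^a}\le(K+1)\frac{w_s^a}{W_s^a}\le(K+1)\ln\frac{W_s^a}{W_{s-1}^a}.$$
The sum over $s$ telescopes, with $W_K^a=1$ and $W_t^a\le t$.

(iii) By (i) and $w_s^a\ge1/(sK)$, we have $\min_aN_t^a\ge(\ln t)/K-O(1)$. By (4), almost surely there is an integer $n\ge2$ such that $\|\mu_t-\mu\|_{N_t}^2\le2\beta(t,1/n)$ for all $t\ge K$. Hence
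$$\|\mu_t-\mu\|_{\mathcal K}^2\le\frac{2\beta(t,1/n)}{\min_aN_t^a}=O\Big(\frac{\ln\ln t}{\ln t}\Big)\longrightarrow0 .$$
∎

## D. Other Conventions Outside the Model

One could instead project onto $\overline{\mathcal M}$ even when it is not convex, or restrict the answers to $\mathcal Z_\varepsilon(\mu_{t-1})$ even when $\mu_{t-1}\notin\overline{\mathcal M}$. The same proof handles both variants. Each comes with one limitation, and the examples below show that neither limitation can be dropped.

**Proposition D.1.** *Let $\mu\in\mathcal M$ have a unique furthest answer $z_F$, with $D_\mu>0$.*

*(a) If $\Theta=\overline{\mathcal M}$, convex or not, the sample complexity bound of Theorem 4.1 holds.*

*(b) Let $\Theta$ be as in Section 3, and restrict the maxima in steps 1 and 2 to a non-empty set $\mathcal A(\mu_{t-1})\subseteq\mathcal Z$. Both conclusions of Theorem 4.1 hold, provided that $z_F\in\mathcal A(\theta)$ for all $\theta\in\Theta$ near $\mu$.*

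For $\mathcal A=\mathcal Z_\varepsilon$, the proviso holds if $z_F$ satisfies the inequality defining $\mathcal Z_\varepsilon(\mu)$ strictly. It also holds if $\mu$ is interior to $\mathcal M$, because $\mu\notin\neg_\varepsilon z_F$.

*Proof.* (a) The estimate $\mu_t$ fits $m_t$ at least as well as $\mu$ does. The triangle inequality then gives (4) with $8\beta$ in place of $2\beta$. The sample complexity argument uses (4) only to choose $\kappa$ and in Lemma C.3(iii), where constant factors do not matter.

(b) Lemma 3.1 is unchanged. Suppose first that $D_\mu<\infty$. Lemma C.1 holds because $\tilde z_\ell$ is admissible in step 1 of round $\ell$. After decreasing $r$, (1) holds on $\Theta$ for the restricted maximum. The rest of the proof is unchanged.

If $D_\mu=\infty$, then $\neg_\varepsilon z_F$ is the only empty alternative, and the algorithm stops no later than the first round in which $z_F$ is admissible. That round does not depend on $\delta$. It is almost surely finite, since otherwise Lemma C.3(iii) would contradict the proviso. All earlier rounds have $\|\mu_{s-1}-\mu\|_{\mathcal K}>r$ for a fixed $r>0$, so the proof of (8) still applies. Dominated convergence gives the limit 0. ∎

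In both examples, $d=1$, $\mathcal K=\{1\}$, $\mathcal Z=\{-1,1\}$, $\mu=1$, optimality is additive, and $L=\ln(1/\delta)$.

**A Non-Convex Projection Can Lose the PAC Property.** Take $\varepsilon=0$ and $\Theta=\mathcal M=\{-1,1\}$. After $t$ pulls the statistic in (2) equals $4t$. The algorithm therefore stops at a deterministic time $n\le(\frac12+o(1))L$ and returns the sign of $m_n$. Its error probability is $\mathbb P[\mathcal N(0,1)>\sqrt n]\ge\delta^{1/4+o(1)}$, which exceeds $\delta$ for small $\delta$.

**Restricted Answers Can Lose Optimality on the Boundary.** Take $\varepsilon=2$, $\mathcal M=\{-2,1,5\}$, $\Theta=\mathbb R$ and $\mathcal A=\mathcal Z_\varepsilon$. Then $\neg_\varepsilon(1)=\{-2\}$ and $\neg_\varepsilon(-1)=\{5\}$, so $z_F=-1$ and $T_\varepsilon(\mu)=1/8$. Almost surely, the statistics of the answers $1$ and $-1$ are asymptotic to $9t$ and $16t$. Since $g_G\ge0$, we have $\beta\ge L$, and hence $\liminf_{\delta\to0}\tau_\delta/L\ge1/8$ almost surely.

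By Brownian scaling, with probability at least some $p>0$ independent of $\delta$, we have $m_t>1$ for all $t\in[L/9,L/5]$. The answer $-1$ is then inadmissible throughout this interval. Since $16/9<2$ and $9/5<2$, it follows that $\mathbb P_\mu[\tau_\delta\ge L/5]\ge p-o(1)$. Therefore
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{L}\ge\frac{1-p}8+\frac p5>T_\varepsilon(\mu).$$
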